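# Softmax Self-Attention Can Need Exponentially Fewer Samples than Sigmoid Self-Attention: A Distribution-Free Theory of Head Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each row of an attention layer is a mixture of experts. This has been used to argue that estimating the experts takes exponentially many samples under softmax attention and polynomially many under sigmoid attention. Those analyses give every expert its own parameters. We study the multi-head layer itself, in which tokens share weights, and find the opposite ordering. For every token distribution, $H$ separated heads of a causal softmax layer, with arbitrary bounded score and value functions, can be recovered at the prediction rate up to a factor polynomial in $H$. Sequences of length $\Theta(\log H)$ are necessary and sufficient. Under the same hypotheses, sigmoid heads can require $\exp(\Omega(H/\log H))$ samples or be unidentifiable. Without separation, the softmax sample complexity for linear heads is $\epsilon^{-(4H-2)}$ up to logarithms. Finally, for linear heads under a support condition, $O(n)$ softmax samples can simulate $n$ sigmoid samples with the same unknown weights.

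## 1 Introduction

Self-attention is the operation through which the tokens of a Transformer [1] exchange information. Each head scores the tokens against a query and averages their values with softmax weights. The weights sum to one, so the tokens compete. Sigmoid self-attention [2] removes the competition by weighting each token separately.

Yan et al. [3] asked which mechanism needs less data to recover its parameters. They viewed a row of attention as a mixture of experts (MoE). In their dense regime they obtained a polynomial sample complexity for sigmoid gating, against an exponential one reported for softmax gating with linear experts [4]. They left multiple heads open. Nguyen et al. [5] treated that case through a hierarchical MoE and again reported an exponential sample complexity for softmax.

All three papers analyze a surrogate in which the experts have unrelated parameters. The dimension is fixed, and the constants depend on the model in an unspecified way. In an actual head, one score function and one value function serve all tokens. We show that this sharing reverses the comparison.

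**Contributions.** We prove three results about the multi-head layer (see Table 1).

*1. Softmax heads are recoverable with polynomially many samples.* For separated heads, the error in the heads is at most $H^{O(1)}$ times the prediction error (Theorem 1). The heads may be nonparametric and linearly dependent. The factor does not depend on the token distribution or the dimension. Sigmoid attention admits no such bound (Theorem 2).

*2. The worst-case softmax rate is polynomial in the accuracy.* With no separation and an over-specified number of heads, the optimal exponent is $4H-2$ (Theorem 3).

*3. Softmax data simulate sigmoid data.* For linear heads, no estimation or testing problem about the weights is easier under sigmoid attention by more than a constant factor. For continuous tokens the two mechanisms are equivalent (Theorem 4).

**Table 1.** Samples needed to recover $H$ linear heads in dimension $d$ to error $\epsilon$, in the worst case over token distributions and up to logarithms. The score bound is fixed. The separation is fixed in the first column, and $H,d$ are fixed in the second.

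| | Separated heads | No separation |
|---|---|---|
| Softmax | $H^{O(1)}d^2\epsilon^{-2}$ | $\Theta(\epsilon^{-(4H-2)})$ |
| Sigmoid | $\exp(\Omega(H/\log H))$ for tokens on a smooth curve; infinite for Boolean tokens | infinite |

## 2 Background: Multi-Head Self-Attention and MoEs

**Heads and layers.** Tokens lie in a measurable space $\mathcal X$. Fix $B\ge1$. A *head* is a pair of measurable functions, a score $s:\mathcal X^2\to[-B,B]$ and a value $v:\mathcal X\to[-1,1]$. It is *linear* if $\mathcal X\subset\mathbb R^d$, $s(x,y)=x^\top Ay$ and $v(y)=\beta^\top y$. A *layer* $G$ is a list of at most $H$ heads $(s_h,v_h)$.

On a sequence $X=(x_1,\dots,x_N)$, row $i$ of the causal softmax and sigmoid layers is
$$
f_G(X)_i=\sum_h\sum_{j\le i}\frac{e^{s_h(x_i,x_j)}}{\sum_{l\le i}e^{s_h(x_i,x_l)}}\,v_h(x_j),\qquad
g_G(X)_i=\sum_h\sum_{j\le i}\sigma\big(s_h(x_i,x_j)+b\big)\,v_h(x_j).
$$
Here $\sigma(z)=1/(1+e^{-z})$, and $b$ is a known bias, equal to $0$ in [3] and to $-\log N$ in [2]. In the *unmasked* layers the sums run over all positions.

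**The MoE view.** Each head is an MoE whose $j$-th expert is $v_h(x_j)$. We therefore call $v_h$ the *expert* of head $h$.

## 3 Problem Setup

We observe $n$ independent copies of $(X,Y)$, where $X\sim P$ and
$$
Y=f_{G_*}(X)+\varepsilon\quad\text{or}\quad Y=g_{G_*}(X)+\varepsilon,
$$
with $\varepsilon\sim\mathcal N(0,I_N)$ independent of $X$. Sections 4.1 and 4.2 make one assumption on $P$.

**(A)** For some probability measure $\mu$ and some $\kappa\in(0,1]$, the conditional law of each token given the earlier ones is at least $\kappa\mu$.

Independent tokens with any common law satisfy (A) with $\kappa=1$.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|F\|_P^2=\mathbb E|F(X)|^2$. The standard deviation under $\mu$ is $\|a\|_\circ=\min_{c\in\mathbb R}\|a-c\|$. It is the appropriate norm for heads, because a softmax layer is unchanged when a score is shifted, or when constants summing to zero are added to the experts.

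**Least squares estimation.** Let $\mathcal G$ be a class of layers containing $G_*$. Let $\mathcal G_\rho\subset\mathcal G$ be a finite $\rho$-net for the distance $\|f_G-f_{G'}\|_P$. Given softmax data, $\widehat G_n$ minimizes the sum of squared residuals over $\mathcal G_\rho$. The following bound is standard.

**Proposition 1.** *We have* $\mathbb E\|f_{\widehat G_n}-f_{G_*}\|_P^2\le r_n^2:=(8+4NH^2)\big(n^{-1}\log|\mathcal G_\rho|+\rho^2\big)$.

For linear heads, a volume argument in the supremum norm gives $\log|\mathcal G_\rho|=O(Hd^2\log(2BHN/\rho))$, and we take $\rho=n^{-1/2}$.

**A challenge in passing from outputs to heads.** It remains to bound a distance between heads by $\|f_G-f_{G'}\|_P$. Compactness arguments give no control of the constant. Clearing the softmax denominators produces a polynomial of degree $2H$, at a cost exponential in $H$.

We instead extrapolate the first $O(\log H)$ rows to a context of infinite length. There, reweighting the tokens exposes tensor powers of the attention patterns. Powers of order $\log H$ are nearly orthogonal, which lets us isolate one head at polynomial cost.

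## 4 Sample Complexity of Softmax and Sigmoid Self-Attention

### 4.1 Separated Regime

**Definition 1 (Separation).** Let $\Delta\in(0,1]$. Let $Q(G)$ be the set of queries $x$ such that $\|s_h(x,\cdot)-s_{h'}(x,\cdot)\|_\circ\ge\Delta$ for all $h\ne h'$. The layer is *$\Delta$-separated* if $\mu(Q(G))\ge2/3$ and $\|v_h\|_\circ\ge\Delta$ for every $h$.

**Examples.** For uniform tokens in $\{\pm1\}^H$, the heads $s_h=x^{(h)}y^{(h)}$, $v_h=y^{(h)}$ are $1$-separated. The heads may also far outnumber the dimensions: Appendix B.3 gives $H$ linear heads in dimension $O(\log H)$ that are $1/8$-separated. Different heads may have the same expert.

**Matching loss.** Define
$$
\mathcal L_1^x(G,G')=1\wedge\min_\pi\sum_h\Big(\|s_h(x,\cdot)-s'_{\pi(h)}(x,\cdot)\|_\circ+\|v_h-v'_{\pi(h)}\|_\circ\Big),
$$
where $\pi$ ranges over bijections between the heads. The value is $1$ if there is no bijection. Let $\mathcal L_1(G,G')^2$ be the mean of $(\mathcal L_1^x)^2$ under $\mu$ conditioned on $Q(G)\cap Q(G')$. Omitting the score terms defines the *expert error* $\mathcal E(G,G')$, which is at most $\mathcal L_1(G,G')$.

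**Theorem 1.** *There is a constant $K$, depending only on $B$, with the following property. Assume (A), put $\lambda=\Delta^{-2}\log(2H/\Delta)$, and let $N\ge K\lambda$. Then any two $\Delta$-separated layers satisfy*
$$
\mathcal L_1(G,G')\le(2/\kappa)^{K\lambda}\,\|f_G-f_{G'}\|_P .
$$
*Hence, if $\mathcal G$ consists of $\Delta$-separated layers, then $\mathbb E\,\mathcal L_1(\widehat G_n,G_*)\le(2/\kappa)^{K\lambda}r_n$.*

The proof is in Appendix B.2. For fixed $B,\Delta,\kappa$, the factor is $(2H)^{O(1)}$. Longer sequences may be truncated to $N=\lceil K\lambda\rceil$.

*(i) Linear heads.* A sample of size $(2H)^{O(1)}d^2\epsilon^{-2}\log(2d/\epsilon)$ recovers the number of heads, the experts and the scores to expected loss $\epsilon$.

*(ii) Nonparametric heads.* The inequality assumes no smoothness. Every prediction rate for a class of separated layers, such as one built from neural networks, is also a rate for its heads.

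The next theorem shows that the context length is optimal and that sigmoid attention behaves differently.

**Theorem 2.** *There is an absolute constant $c>0$ such that, in each case below, there are i.i.d. tokens and two $1/8$-separated layers of $H$ linear heads with $\mathcal E(G,G')\ge1/8$ and the stated property.*

*(a) For $H\ge2$ and $N\le c\log H$: the tokens are one-hot, and $f_G=f_{G'}$.*

*(b) For $H=3$ and any $N,b$: the tokens are uniform on $\{\pm1\}$, and $g_G=g_{G'}$.*

*(c) For large $H$ and any $N,b$: the tokens have a smooth density on an analytic curve in dimension $O(\log H)$, and $\|g_G-g_{G'}\|_P\le N^{3/2}e^{-cH/\log H}$.*

**Sample complexity comparison under the separated regime.** Take case (c) with $N=\lceil K\lambda\rceil=O(\log H)$. With softmax data, $H^{O(1)}$ samples give expected expert error below $1/100$. With sigmoid data, Le Cam's two-point bound shows that every estimator needs $\exp(\Omega(H/\log H))$ samples. A sigmoid layer reveals only the sum $\sum_h\sigma(s_h+b)v_h$. A softmax layer gives each head its own denominator, which distinguishes it from the others.

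### 4.2 Unseparated Regime

Heads may now collide or cancel, as happens when a layer is over-specified. We compare the measures $\sum_hv_h\delta_{s_h(x,\cdot)}$ in a bounded-Lipschitz distance:
$$
\mathcal L_2(G,G')=\int\sup_\chi\inf_{c\in\mathbb R}\Big\|\sum_h\chi(s_h(x,\cdot))v_h-\sum_h\chi(s'_h(x,\cdot))v'_h-c\Big\|_{L^1(\mu)}\,\mu(dx).
$$
The supremum is over $\chi:L^2(\mu)\to[-1,1]$ that are $1$-Lipschitz for $\|\cdot\|_\circ$.

**Theorem 3.** *Assume (A) and $N\ge2H+1$. There is $C=C(B,H,\kappa)$ such that all layers satisfy*
$$
\mathcal L_2(G,G')\le C\,\|f_G-f_{G'}\|_P^{1/(2H-1)}.
$$
*Hence $\mathbb E\,\mathcal L_2(\widehat G_n,G_*)\le Cr_n^{1/(2H-1)}$. Conversely, for linear heads and uniform tokens in $\{\pm1\}$, every estimator has worst-case risk at least $c(H,N)\,n^{-1/(4H-2)}$.*

The proof is in Appendix B.4. Thus, for linear heads, the softmax sample complexity is polynomial in $1/\epsilon$ even in the worst case. The sigmoid layers in Theorem 2(b) have positive $\mathcal L_2$ distance, so no sample size suffices for them.

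### 4.3 Comparison for Arbitrary Losses

One might hope that another loss favors sigmoid attention. For linear heads, the next theorem rules this out. Let $\theta=(A_h,\beta_h)_{h\le H}$ range over any compact set $\Theta$. Neither separation nor (A) is assumed, and the layers may be causal or unmasked.

**Theorem 4.** *Let $N\ge2H+1$. Suppose $P$ has support $S^N$, where $S\subset\mathbb R^d$ is compact and its affine hull contains $0$. There is $C=C(P,\Theta,b)$ such that the following hold.*

*(a) For all $\theta,\theta'\in\Theta$, we have $\|g_\theta-g_{\theta'}\|_P\le C\|f_\theta-f_{\theta'}\|_P$. For all $n,n'$, there is a randomized map, not depending on $\theta$, that turns $n'$ softmax observations into a sample within total variation $C\sqrt{n/n'}$ of $n$ sigmoid observations with the same $\theta$.*

*(b) If $S$ has nonempty interior and $b=-\log N$, both statements also hold with softmax and sigmoid exchanged.*

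The proof is in Appendix B.5. The affine-hull condition holds for centered tokens and for tokens that affinely span $\mathbb R^d$. It excludes the constant shifts that softmax cannot see.

**Sample complexity comparison for arbitrary losses.** Suppose a procedure succeeds with probability $p$ from $n$ sigmoid samples. By (a), some procedure succeeds with probability at least $p-\eta$ from $\lceil C^2n/\eta^2\rceil$ softmax samples. Theorem 2(b) shows that the converse fails for discrete tokens.

## 5 Conclusion

Competition among tokens makes the heads of an attention layer recoverable. For separated softmax heads, the cost over prediction is polynomial in the number of heads, for every token distribution. For sigmoid heads it can be exponential or infinite.

Our results cover one layer with bounded scores and no positional encoding. They concern parameter recovery, and they do not rank the mechanisms for prediction or optimization. The estimator is not claimed to be computationally efficient, and we have not optimized the exponent in Theorem 1.

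# Supplement

Appendix A reviews earlier work and the sources of our techniques. Appendix B contains the proofs.

## A Related Works

Besides the MoE analyses [3, 4, 5], several papers study attention layers directly. Chen and Li [6] learn non-degenerate linear heads to small prediction error from uniform Boolean tokens, in time $(Nd)^{O(H^3)}$. Tran et al. [7] and Konda [8] study exact identifiability of multi-head and deep attention, respectively. Kim and Kim [9] recover linear heads from chosen inputs of length at most $2H+1$, with a stability constant that depends on the model. Zucker, Lu and Seroussi [10] give minimax rates for the summed kernel of entrywise attention, without separating the heads. We know of no earlier bound for head recovery from random examples that is distribution-free or allows arbitrary heads.

Our proofs adapt the following known ideas.

- The rational dependence of softmax on token counts underlies [9], and Opazo [11] also clears the denominators of several heads. We use this in Theorems 3 and 4.
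- Theorem 3 parallels the identifiability of mixtures from grouped samples [12]. Its exponent is the one found for finite mixtures by Heinrich and Kahn [13]. Its last step uses random projection [14] and the interpolation argument of Wu and Yang [15].
- Theorem 1 uses the generalized jackknife [16] and the near-orthogonality of logarithmic tensor powers, familiar from tensor decomposition [17].
- Lemma 1 is a Noetherian argument of the kind used in [18, 19].

## B Proofs of the Results in Sections 3 and 4

### B.1 Proof of Proposition 1

Put $d_G=f_G(X)-f_{G_*}(X)$, $J_G=|d_G|^2-2\varepsilon^\top d_G$ and $c=1/(8+4NH^2)$. Since $|d_G|^2\le4NH^2$,
$$
\mathbb E[e^{-J_G/4}\mid X]=e^{-|d_G|^2/8}\le1-c|d_G|^2 .
$$
Let $\Sigma_G$ be the sum of $J_G$ over the sample, and let $M_G=cn\|d_G\|_P^2-\Sigma_G/4$. Then $\mathbb Ee^{M_G}\le1$, so $\mathbb E\max_{G\in\mathcal G_\rho}M_G\le\log|\mathcal G_\rho|$. The estimator minimizes $\Sigma_G$, so $\mathbb E\Sigma_{\widehat G_n}\le n\rho^2$. The two bounds give the claim. ∎

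### B.2 Proof of Theorem 1

For a query $x$, let $D_t(y_1,\dots,y_t)$ be the last row of $f_G-f_{G'}$ on the sequence $(y_1,\dots,y_t,x)$. Put $\epsilon_x(T)=\max_{0\le t\le T}\|D_t\|_{L^2(\mu^{\otimes t})}$. By (A), for $T<N$,
$$
\int\epsilon_x(T)^2\,\mu(dx)\le\kappa^{-T-1}\|f_G-f_{G'}\|_P^2. \tag{1}
$$

Below, $K$ denotes constants that depend only on $B$ and may change from line to line. Let $k=\lceil K_1\lambda\rceil\ge5$ and let $L$ be a positive integer. We will choose $K_1$ and $L$ large in terms of $B$; the constants $K$ do not depend on them. Fix $x\in Q(G)\cap Q(G')$ and write $\epsilon=\epsilon_x(2Lk)$.

**Step 1 – Coordinates and cells.** To each head associate
$$
w=\frac{e^{s(x,\cdot)}}{\langle e^{s(x,\cdot)},1\rangle},\qquad u=w\,(v-\langle w,v\rangle).
$$
Then $\langle w,1\rangle=1$, $\langle u,1\rangle=0$ and $\|w\|\ge1$. At every point, $K^{-1}\le w\le K$ and $|u|\le K$. Up to additive constants, $s(x,\cdot)=\log w$ and $v=u/w$. Therefore
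$$
\|s(x,\cdot)-s'(x,\cdot)\|_\circ\le K\|w-w'\|,\quad
\|v-v'\|_\circ\le K(\|w-w'\|+\|u-u'\|),\quad \|v\|_\circ\le K\|u\|. \tag{2}
$$
So there is $\gamma=\Delta/K\le1$ such that every head has $\|u\|\ge\gamma$, and the vectors $w$ within each layer are at least $\gamma$ apart. Take $K_1$ large enough that $k\ge4/\gamma$.

Let $\sum^\pm$ denote the sum over the heads of $G$ minus the sum over those of $G'$. With $y_0=x$ and $c_0=\sum^\pm\langle w,v\rangle$,
$$
D_t=c_0+{\sum}^\pm\,\frac{\sum_{j=0}^tu(y_j)}{\sum_{j=0}^tw(y_j)}. \tag{3}
$$

Pair a head $(w,u)$ of $G$ with a head $(w',u')$ of $G'$ when $\|w-w'\|\le1/(4k)$. By separation, no head has two partners. A *cell* $c$ is a pair or an unpaired head. For an unpaired head put $\ell_c=1$. For a pair put
$$
\ell_c=\|w-w'\|+\|u-u'\|,\qquad \tau_c=|w(x)-w'(x)|+|u(x)-u'(x)|.
$$
Let $\ell=\sum_c\ell_c$, and let $\tau$ be the sum of $\tau_c$ over pairs. By (2), $\mathcal L_1^x\le K\ell$. We must also track $\tau$, because the query attends to itself and $L^2(\mu)$ norms do not control values at $x$.

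For a smooth function $\phi$ on $L^2(\mu)$, write $\partial_u\phi$ for its directional derivative, and define
$$
\Lambda_0\phi={\sum}^\pm\partial_u\phi(w),\qquad
\Lambda_1\phi=\sum_{\text{pairs}}\Big[(u(x)-u'(x))\,\phi(w)+(w(x)-w'(x))\,\partial_u\phi(w)\Big].
$$
Taking suprema over $\psi\ge0$ with $\|\psi\|\le1$, set
$$
\eta_0=\sup_\psi\big|\Lambda_0\log(1+\langle\cdot,\psi\rangle)\big|,\qquad
\eta_1=\sup_\psi\big|\Lambda_1(1+\langle\cdot,\psi\rangle)^{-1}\big|.
$$

**Step 2 – Extrapolation in the context length.** We claim that
$$
\eta_0\le2\Xi,\qquad \eta_1\le Lk\,\Xi+K\ell,\qquad
\Xi:=44^k\Big[4^{Lk}\epsilon+Kk\,(K/L)^{(k-1)/2}(\ell+\tau)\Big]. \tag{4}
$$
Fix $\psi$ as above. Let $\zeta=1+\langle1,\psi\rangle\ge1$, and draw $y_1,\dots,y_t$ independently from $\nu=\zeta^{-1}(1+\psi)\mu$. The density of $\nu$ has norm at most $2$. By Cauchy–Schwarz, $|\mathbb E_\nu D_t|\le2^t\epsilon$ for $t\le2Lk$.

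For one head let
$$
U=\frac1t\sum_{j=0}^tu(y_j),\qquad Z=\frac1t\sum_{j=0}^tw(y_j),\qquad R=1-\frac{Z}{\nu(w)}.
$$
Then
$$
\frac UZ=\frac{U}{\nu(w)}\sum_{i<k}R^i+\frac UZR^k. \tag{5}
$$
The expectation of a product of $j$ such averages is a polynomial in $1/t$ of degree at most $j$. So the first term of (5) has an expectation that is a polynomial in $1/t$ of degree at most $k$. The summands with $i\ge3$ have expectation $O(t^{-3/2})$ and do not affect its first two coefficients. Computing the summands $i=0,1,2$ shows that the polynomial begins
$$
\frac{\nu(u)}{\nu(w)}+\frac1t\left[\frac{u(x)}{\nu(w)}-\frac{w(x)\nu(u)}{\nu(w)^2}-\frac{\nu(uw)}{\nu(w)^2}+\frac{\nu(u)\nu(w^2)}{\nu(w)^3}\right].
$$
Summing over heads gives $\mathbb E_\nu D_t=\sum_{i=0}^ka_it^{-i}+E_t$, where $E_t=\sum^\pm\mathbb E_\nu[(U/Z)R^k]$ and
$$
a_0=c_0+\Lambda_0\log(1+\langle\cdot,\psi\rangle),\qquad
\big|a_1-\zeta\Lambda_1(1+\langle\cdot,\psi\rangle)^{-1}\big|\le K\ell. \tag{6}
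$$
For the inequality, note that an unpaired head contributes at most $K$ to $a_1$. Within a pair, corresponding $\nu$-integrals differ by at most $K\ell_c$.

Now let $t\ge Lk$. By Hoeffding's inequality,
$$
\mathbb E_\nu\big[|R|^{k-1}\mid y_j\big]\le(Kk/t)^{(k-1)/2}\le(K/L)^{(k-1)/2}\quad\text{for each }j.
$$
Since $|U/Z|$ and $|R|$ are at most $K$, this bounds the contribution of an unpaired head to $E_t$. For a pair, put $e=|u-u'|+|w-w'|$, so that $e(x)=\tau_c$ and $\nu(e)\le2\ell_c$. Then
$$
\Big|\frac UZR^k-\frac{U'}{Z'}R'^k\Big|\le Kk\big(|R|^{k-1}+|R'|^{k-1}\big)\Big(\nu(e)+\frac1t\sum_{j=0}^te(y_j)\Big).
$$
Conditioning on $y_j$ in the $j$-th term and summing over cells gives
$$
|E_t|\le Kk(K/L)^{(k-1)/2}(\ell+\tau).
$$

Interpolate the polynomial at the lengths $t_i=L(k+i)$, $0\le i\le k$, in the variable $\xi=Lk/t$. The nodes lie in $[1/2,1]$ and satisfy $|\xi_i-\xi_j|\ge|i-j|/(4k)$. The absolute values of the coefficients of all Lagrange basis polynomials therefore sum to at most
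$$
\sum_{i=0}^k\frac{2^k(4k)^k}{i!\,(k-i)!}=\frac{(16k)^k}{k!}\le44^k.
$$
Hence $|a_0|+|a_1|/(Lk)\le\Xi$. The choice $\psi=0$ gives $|c_0|\le\Xi$. Now (6) yields (4).

**Step 3 – Products of linear forms.** Put $M_0=\ell$, $M_1=\tau$ and $q=k+3$. We claim that, for an absolute constant $\alpha\in(0,1)$ and all $\psi_1,\dots,\psi_q\in L^2(\mu)$,
$$
\Big|\Lambda_i\prod_{j=1}^q\langle\cdot,\psi_j\rangle\Big|\le K^k\,\eta_i^\alpha M_i^{1-\alpha}\prod_{j=1}^q\|\psi_j\|,\qquad i=0,1. \tag{7}
$$
We use this case of the two-constants theorem [19]. If $F$ is holomorphic on $|z|<r$ with $|F|\le M$, and $|F|\le\eta$ on $[0,r)$, then $|F|\le\eta^\alpha M^{1-\alpha}$ on $|z|\le r/2$.

Take $\psi\ge0$ with $\|\psi\|\le1$, and replace $\psi$ by $z\psi$ in the expression defining $\eta_i$. The resulting function of $z$ is holomorphic on $|z|<1/K$. It is bounded there by $KM_i$, and by $\eta_i$ for real $z\ge0$. Cauchy's estimate for the coefficient of $z^q$ proves (7) when every $\psi_j$ equals $\psi$.

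The polarization identity
$$
q!\prod_{j=1}^q\langle a,\psi_j\rangle=\sum_{I\subset\{1,\dots,q\}}(-1)^{q-|I|}\Big\langle a,\sum_{j\in I}\psi_j\Big\rangle^q
$$
extends this to nonnegative unit vectors $\psi_j$, at the cost of a factor $(2e)^q$. Splitting each $\psi_j$ into positive and negative parts costs another $2^q$ and proves (7).

Both functionals depend only on the restriction of $\phi$ to the hyperplane $\langle a,1\rangle=1$. On that hyperplane every affine form agrees with a linear form. So (7) also applies when some factors are $1$ or $\langle a-a_0,\xi\rangle$ with $\|a_0\|\le K$ and $\|\xi\|\le1$.

**Step 4 – Isolating one cell.** We claim that
$$
\ell\le e^{Kk}\eta_0,\qquad\tau\le e^{Kk}\eta_1. \tag{8}
$$
Represent each cell by a head $(w_c,u_c)$, taking the head of $G$ in a pair. Choose $c$ to maximize $\|w_c\|^k\ell_c$, and write $(w,u)=(w_c,u_c)$. Then $\ell_c\ge K^{-k}\ell/(2H)$. We test $\Lambda_0$ on
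$$
\phi(a)=r(a)^kp(a),\qquad r(a)=\langle a,w\rangle/\|w\|^2,
$$
where $p$ is a product of three factors of the kind allowed in Step 3. Note that $r(w)=1$ and $\|\nabla r\|\le1$. Write $\hat a=a/\|a\|$, with $\hat0=0$.

*Far cells.* Call $c'$ far if $\|w_{c'}-w\|\ge\gamma/4$. Each head satisfies $w=\hat w/\langle\hat w,1\rangle$ with $\langle\hat w,1\rangle\ge1/K$. Hence $\|w_{c'}-w\|\le K\|\hat w_{c'}-\hat w\|$, and a far cell has $\langle\hat w_{c'},\hat w\rangle\le1-\gamma^2/K$. On the segment joining the one or two heads of $c'$,
$$
\frac1K\le r(a)\le\frac{\|w_{c'}\|}{\|w\|}\Big(1-\frac{\gamma^2}K+\frac1{4k}\Big).
$$
On that segment, $\phi$ and its first two derivatives are bounded by $Kk^2r(a)^k$. The contribution of $c'$ to $\Lambda_0\phi$ is thus at most $Kk^2e^{-k\gamma^2/K}(\|w_{c'}\|/\|w\|)^k\ell_{c'}$. By the choice of $c$, all far cells together contribute at most
$$
KHk^2e^{-k\gamma^2/K}\,\ell_c. \tag{9}
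$$

We now choose $p$ so that the other cells, including $c$, contribute at least $\gamma\ell_c/(Kk^2)$ in absolute value.

*Case 1: $c$ is unpaired.* By separation, at most one other cell is not far. It is an unpaired head $w'$ of the other layer, so $\delta=w-w'$ has norm above $1/(4k)$. Take
$$
p(a)=\langle a-w,\hat u\rangle\langle a-w',\hat\delta\rangle^2,
$$
omitting the squared factor if there is no such head. Then $\nabla\phi(w')=0$ and $\partial_u\phi(w)\ge\gamma/(16k^2)$.

*Case 2: $c$ is a pair.* By separation, every other cell is far. Let $\delta=w-w'$. For $p(a)=\langle a-w',\hat\delta\rangle\langle a-w',\hat u\rangle$ we have $\nabla\phi(w')=0$ and
$$
\partial_u\phi(w)\ge\|u\|\|\delta\|\big(1+\langle\hat u,\hat\delta\rangle^2\big)-k\|u\|\|\delta\|^2\ge\gamma\|\delta\|/2.
$$
For $p(a)=\langle a-w,\widehat{u-u'}\rangle$, use $r^k\le2$ on the segment $[w,w']$ to get
$$
\partial_u\phi(w)-\partial_{u'}\phi(w')\ge\|u-u'\|-Kk^2\|\delta\|.
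$$
Use the second choice if $\|u-u'\|\ge2Kk^2\|\delta\|$, and the first otherwise. Either way we obtain the required lower bound.

For $K_1$ large, (9) is at most half of that lower bound. Indeed, $e^{k\gamma^2/K}\ge(2H/\Delta)^{K_1/K}$, while $Hk^4/\gamma\le KK_1^4(2H/\Delta)^{14}$. Since $H$ and $1/\gamma$ are at most $e^{Kk}$, we obtain $|\Lambda_0\phi|\ge e^{-Kk}\ell$. Comparing with (7) gives $\ell^\alpha\le e^{Kk}\eta_0^\alpha$, which is the first part of (8).

For the second part, assume $\tau>0$ and choose the pair maximizing $\|w_c\|^k\tau_c$. All other pairs are far, and their contribution to $\Lambda_1\phi$ is bounded by (9) with $\tau_c$ in place of $\ell_c$. The chosen pair contributes the following, in absolute value:

- at least $\gamma|w(x)-w'(x)|$ when $p(a)=\langle a-w,\hat u\rangle$;
- at least $|u(x)-u'(x)|-Kk|w(x)-w'(x)|$ when $p=1$.

One of these is at least $\gamma\tau_c/(Kk)$, and we conclude as before.

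**Step 5 – Conclusion.** By (4) and (8),
$$
\ell+\tau\le e^{Kk}L\,4^{Lk}\epsilon+e^{Kk}L^{-(k-3)/2}(\ell+\tau).
$$
Since $k\ge5$, a large $L$ depending only on $B$ makes the last coefficient at most $1/2$. Hence $\mathcal L_1^x\le e^{K'k}\epsilon_x(2Lk)$ for some $K'=K'(B)$. Square this and integrate over $Q(G)\cap Q(G')$, which has measure at least $1/3$. Applying (1) proves the inequality, and Proposition 1 gives the rate. ∎

### B.3 Proof of Theorem 2

All three parts use one construction. Take $1/8$-separated scores $s_1,\dots,s_H$, a function $\varphi$ with $|\varphi|\le1$ and $\|\varphi\|_\circ\ge1/2$, and numbers $c_h$ with $\max_h|c_h|=1$. Give both layers these scores. Give $G$ the experts $\varphi/2$, and give $G'$ the experts $(1/2+c_h/4)\varphi$.

Both layers are $1/8$-separated, and $\mathcal E(G,G')\ge1/8$. Their outputs differ by the combination, with coefficients $c_h/4$, of the outputs of the heads $(s_h,\varphi)$.

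**(a)** Let $V=\lceil8\log H\rceil$. The Gilbert–Varshamov bound gives $H$ words in $\{0,1\}^V$ at mutual Hamming distance at least $V/4$. Append $V$ zeros to each word. Regard the results as query-independent scores on a uniform vocabulary of $2V$ one-hot tokens.

The difference of two scores has mean square at least $1/8$ and vanishes on half the vocabulary. Its variance is therefore at least $1/16$. Let $\varphi=\pm1$ on the two halves.

Each row depends only on a multiset of at most $N$ tokens. There are $\binom{2V+N}{N}\le(e(1+2V/N))^N$ such multisets. This is less than $H$ when $N\le c\log H$ and $c$ is small. So some nonzero $(c_h)$ annihilates every row.

**(b)** Take $s_h(x,y)=hxy$ for $h\in\{-1,0,1\}$, and $\varphi(y)=y$. The two equations $\sum_hc_h\sigma(b\pm h)=0$ have a nonzero solution.

**(c)** Let $y$ be uniform on the circle. Regard the scores from (a) as step functions on $2V$ equal arcs. Translation by $t$ changes each by at most $\sqrt{V|t|}$ in $L^2$. The Fejér kernel of degree $q$ has mass $O(1/(qt))$ outside $[-t,t]$. So, when $q$ is a large constant multiple of $V$, the Fejér means $s_h$ lie within $1/16$ of the step functions.

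These means take values in $[0,1]$ and are $1/8$-separated. Take $\varphi(y)=\cos y$. The heads are linear in the embedded token $(1,\cos y,\sin y,\dots,\cos qy,\sin qy)$.

Bernstein's inequality gives $|s_h'(z)|\le qe^{q|\operatorname{Im}z|}$. On the strip $|\operatorname{Im}z|\le1/(3q)$ we thus have $|\operatorname{Im}s_h|<1$, and hence $|\sigma(s_h+b)|\le1$. So the $j$-th Fourier coefficient of $\sigma(s_h+b)$ is at most $e^{-|j|/(3q)}$ in modulus.

Choose $(c_h)$ to annihilate the frequencies $|j|\le H/2-1$. This imposes at most $H-1$ real equations. Then $\sum_hc_h\sigma(s_h+b)$ is uniformly $O(Hq\,e^{-H/(6q)})$. Each of the $N$ rows has at most $N$ terms, and $q=O(\log H)$. The claim follows. ∎

### B.4 Proof of Theorem 3

**Upper bound.** Add heads with zero experts so that the two layers have $m=2H$ heads in total. Fix any query $x$, put $\epsilon=\epsilon_x(m)$, and use the coordinates $(w_h,u_h)$ of Appendix B.2. Constants $C$ depend on $B$ and $H$.

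*Step 1 – Moments.* On finite complex measures, consider
$$
\Pi(\nu)={\sum_h}^\pm\,\nu(w_hv_h)\prod_{h'\ne h}\nu(w_{h'}),
$$
where the product runs over the other heads of both layers. This is a homogeneous polynomial of degree $m$. Let $\check\Pi$ be its symmetric multilinear form. Taking $m$ differences removes the base point $\delta_x$:
$$
m!\,\check\Pi(\delta_{y_1},\dots,\delta_{y_m})=\sum_{I\subset\{1,\dots,m\}}(-1)^{m-|I|}\,\Pi\Big(\delta_x+\sum_{j\in I}\delta_{y_j}\Big).
$$
Each term on the right is $D_{|I|}(y_I)$ times a bounded product of denominators. So the left side has $L^2(\mu^{\otimes m})$ norm at most $C\epsilon$. Integrating against $\psi^{\otimes m}$ gives $|\Pi(\psi\mu)|\le C\epsilon\|\psi\|^m$.

Apply this to $1+z\psi$, with $\|\psi\|=1$ and complex $|z|\le1/C$. Dividing by the denominators gives
$$
\Big|c_0+{\sum}^\pm\frac{z\langle u_h,\psi\rangle}{1+z\langle w_h,\psi\rangle}\Big|\le C\epsilon .
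$$
By Cauchy's estimates,
$$
\Big|{\sum}^\pm\langle u_h,\psi\rangle\langle w_h,\psi\rangle^j\Big|\le C\epsilon,\qquad0\le j<m. \tag{10}
$$

*Step 2 – Lipschitz tests.* Suppose $|\chi_h|\le C$ and $|\chi_h-\chi_{h'}|\le C\|w_h-w_{h'}\|$. We show that $W=\sum^\pm\chi_hu_h$ satisfies
$$
\|W\|\le C\epsilon^{1/(m-1)}. \tag{11}
$$
Consider $W$ and the differences $w_h-w_{h'}$. With positive probability, a uniformly random unit vector $\psi$ in their span satisfies $|\langle a,\psi\rangle|\ge\|a\|/C$ for each of these vectors $a$. Fix such a $\psi$. Then $\chi_h=F(t_h)$, where $t_h=\langle w_h,\psi\rangle$ and $F:\mathbb R\to\mathbb R$ is bounded by $C$ and $C$-Lipschitz.

Mollify $F$ at a scale $r\le1$. This changes it by at most $Cr$, and the $j$-th derivative of the result is at most $Cr^{1-j}$ for $1\le j<m$. By Newton's formula, its interpolant at $t_1,\dots,t_m$ has degree below $m$ and coefficients at most $Cr^{2-m}$. Hence (10) gives $|\langle W,\psi\rangle|\le C(r+\epsilon r^{2-m})$. Optimizing in $r$ proves (11) for $\epsilon\le1$, and it is trivial otherwise.

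*Step 3 – Experts.* Let $\chi$ be a test function in the definition of $\mathcal L_2$, and put $\chi_h=\chi(s_h(x,\cdot))$. Let $(e_i)$ be an orthonormal basis for the span of the $u_h$. For any function $\xi$ with $|\xi|\le1$,
$$
\Big\langle{\sum}^\pm\chi_h\frac{u_h}{w_h},\xi\Big\rangle=\sum_i\Big\langle{\sum}^\pm\chi_h\langle e_i,\xi/w_h\rangle\,u_h,\;e_i\Big\rangle.
$$
By (2), the numbers $\chi_h\langle e_i,\xi/w_h\rangle$ satisfy the hypothesis of Step 2. Also, $u_h/w_h$ differs from $v_h$ by a constant. So the integrand of $\mathcal L_2$ is at most $C\epsilon_x(m)^{1/(m-1)}$. Jensen's inequality and (1) prove the bound, and Proposition 1 gives the rate.

**Lower bound.** For small $r>0$ and $0\le i<m$, let
$$
s_i(x,y)=irxy,\qquad v_i(y)=2^{1-m}\tbinom{m-1}{i}\,y .
$$
Put the even indices in $G$ and the odd ones in $G'$. Each row of $f_G-f_{G'}$ is a finite difference, of order $m-1$ and step $r$, of a smooth function. Hence $\|f_G-f_{G'}\|_P\le C(H,N)\,r^{m-1}$.

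The test $\chi(s)=(r-\|s\|_\circ)_+$ shows that $\mathcal L_2(G,G')\ge2^{1-m}r$. The Kullback–Leibler divergence between the two samples is $n\|f_G-f_{G'}\|_P^2/2$. Take $r$ to be a small multiple of $n^{-1/(2m-2)}$, and apply Le Cam's two-point bound to the pseudometric $\mathcal L_2$. ∎

### B.5 Proof of Theorem 4

**Lemma 1.** *Let $E$ be a real Banach space, and let $\Psi\subset E^*$ be a linear subspace that separates points. Let $F$ be an $E$-valued analytic map on a neighborhood of a compact set $\Omega\subset\mathbb R^p$. Then there are finitely many $\psi_i\in\Psi$ and a constant $C$ such that $\|F\|_E\le C\sum_i|\psi_iF|$ on $\Omega$.*

*Proof.* By compactness, it suffices to work near a point $\omega_0$. The local ring of analytic germs at $\omega_0$ is Noetherian. So finitely many germs $\psi_iF$ generate the ideal $I$ generated by all $\psi F$ with $\psi\in\Psi$. Put $R=\sum_i|\psi_iF|$.

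Let $\xi\in E^*$. The Taylor coefficients of $F$ of order below $j$ span a finite-dimensional space, on which $\xi$ agrees with some member of $\Psi$. Thus $\xi F\in I+\mathfrak m^j$ for every $j$, where $\mathfrak m$ is the maximal ideal. Krull's intersection theorem states that $\bigcap_j(I+\mathfrak m^j)=I$. Hence $|\xi F|\le C_\xi R$ near $\omega_0$.

If the lemma fails near $\omega_0$, there are $\omega_j\to\omega_0$ with $\|F(\omega_j)\|_E>jR(\omega_j)$. The vectors $jF(\omega_j)/\|F(\omega_j)\|_E$ are then weakly bounded but unbounded in norm. This contradicts the uniform boundedness principle. ∎

**Lemma 2.** *Let $a_1,\dots,a_m$ lie in a compact box $Q\subset\mathbb R^p$, and let $\Lambda\phi=\sum_h\xi_h^\top\nabla\phi(a_h)$. Suppose $|\Lambda\phi|\le\epsilon$ for all monomials of degree below $2m$ in each variable. Then $|\Lambda\phi|\le C(m,Q)\,\epsilon\,\|\phi\|_{C^{2mp}(Q)}$ for all smooth $\phi$.*

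*Proof.* In each variable, apply Hermite interpolation at the corresponding coordinates of the $a_h$, each listed twice. The resulting tensor-product polynomial has the same gradient as $\phi$ at every $a_h$. Its Newton coefficients are divided differences, which are bounded by derivatives of $\phi$ uniformly in the nodes. ∎

Below, $m=2H$. Constants may depend on $P,\Theta,b$, but not on $\theta,\theta',x,y$.

**Step 1 – Softmax controls sigmoid.** Let $F$ be the last row of $f_\theta-f_{\theta'}$, which is the same for causal and unmasked layers. It is an analytic map from pairs $(\theta,\theta')$ into $C(S^N)$. The functionals $F\mapsto\mathbb E[\psi(X)F(X)]$ with continuous $\psi$ separate points, because $P$ has support $S^N$. Lemma 1 gives continuous functions $\psi_i$ with
$$
\sup_{S^N}|F|\le C\epsilon,\qquad \epsilon:=\sum_i\big|\mathbb E[\psi_iF]\big|\le C\|f_\theta-f_{\theta'}\|_P. \tag{12}
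$$

Fix $z_1,\dots,z_p\in S$ and real numbers $\alpha_i$ with $\sum_i\alpha_i=1$ and $\sum_i\alpha_iz_i=0$. Given $x,y\in S$, put $z_0=y$. For $0\le i\le p$ define
$$
a_{h,i}=e^{s_h(x,z_i)-s_h(x,x)},\qquad \xi_{h,i}=\pm a_{h,i}\big(v_h(z_i)-v_h(x)\big),
$$
with the sign $+$ for heads of $\theta$ and $-$ for heads of $\theta'$. Let $\Lambda$ be the corresponding functional of Lemma 2. The points $a_h$ lie in a fixed box in $(0,\infty)^{p+1}$.

Consider a sequence that ends in $x$ and consists of $t_*$ copies of $x$ and $t_i$ copies of each $z_i$. On it,
$$
F={\sum}^\pm v_h(x)+\sum_h\frac{t^\top\xi_h}{t_*+t^\top a_h}. \tag{13}
$$
Clearing denominators gives a homogeneous polynomial of degree $m$ in $(t_*,t)$. By (12), it is $O(\epsilon)$ at all nonnegative integer points with $t_*\ge1$ and total $N$. These points form a simplex lattice of order $N-1\ge m$, which determines polynomials of degree at most $m$ on that hyperplane. By homogeneity, all coefficients are $O(\epsilon)$.

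Thus the right side of (13) is $O(\epsilon)$ for $t_*=1$ and small complex $t$. Its nonconstant part is $\Lambda\log(1+t^\top a)$. By Cauchy's estimates, $\Lambda$ is $O(\epsilon)$ on monomials of bounded degree. Apply Lemma 2 to
$$
\phi(a)=\log\Big(1+e^b\,a_0\prod_{i=1}^pa_i^{-\alpha_i}\Big).
$$
Since the heads are linear, $\sum_i\alpha_is_h(x,z_i)=0$ and $\sum_i\alpha_iv_h(z_i)=0$. Differentiating therefore gives
$$
\Lambda\phi=\Gamma(x,y):={\sum}^\pm\sigma\big(s_h(x,y)+b\big)v_h(y).
$$
So $|\Gamma|\le C\epsilon$ on $S^2$. Every row of $g_\theta-g_{\theta'}$ is a sum of at most $N$ values of $\Gamma$. Hence
$$
\|g_\theta-g_{\theta'}\|_P\le C\epsilon. \tag{14}
$$
With (12), this proves the inequality in (a).

**Step 2 – Simulation.** From $n'$ softmax observations, estimate the finitely many numbers $\mathbb E[\psi_i(X)Y_N]$ by sample means. Choose $\widehat\theta\in\Theta$ whose corresponding expectations are closest to these means in $\ell^1$. By the triangle inequality and (14), $\mathbb E\|g_{\widehat\theta}-g_\theta\|_P\le C/\sqrt{n'}$.

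Generate $n$ fresh sigmoid observations with weights $\widehat\theta$. By convexity and Pinsker's inequality, their total variation distance from the desired law is at most
$$
\tfrac12\sqrt n\;\mathbb E\|g_{\widehat\theta}-g_\theta\|_P\le C\sqrt{n/n'} .
$$
This completes (a).

**Step 3 – The converse.** Take a centered real ball containing $S$. Let $U\subset\mathbb C^d$ be a bounded convex neighborhood of it, thin enough that $|\operatorname{Im}x^\top A_hy|\le1$ for $x,y\in U$ and all weights near $\Theta$. Let $E$ be the space of bounded holomorphic functions on $U^N$ that are real at real points.

The last row $F$ of $g_\theta-g_{\theta'}$ is an analytic map into $E$. The functionals of Step 1 separate points of $E$, because $S$ has nonempty interior. Lemma 1 gives $\sup_{U^N}|F|\le C\epsilon$, with $\epsilon$ defined from this $F$ as in (12).

On $(y,\dots,y,x)$ we have $F=\Gamma(x,x)+(N-1)\Gamma(x,y)$. Taking $y=x$ first, we deduce that $|\Gamma|\le C\epsilon$ on $U^2$.

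For $x\in S$, now put $\Lambda\phi=\sum^\pm\beta_h^\top\nabla\phi(A_h^\top x)$. The coefficient of $z^{j+1}$ in $\Gamma(x,zy)$ is
$$
\frac{\sigma^{(j)}(b)}{(j+1)!}\,\Lambda\big[(a^\top y)^{j+1}\big].
$$
For $j\ge1$ we have $\sigma^{(j)}(b)=e^b\mathsf A_j(-e^b)/(1+e^b)^{j+1}$, where $\mathsf A_j$ is the Eulerian polynomial. It has integer coefficients, with leading and constant coefficient $1$. So $-1/N$ is not a root, and no $\sigma^{(j)}(b)$ vanishes.

By Cauchy's estimates and polarization, $\Lambda$ is $O(\epsilon)$ on monomials of bounded degree. Each row of $f_\theta-f_{\theta'}$ with query $x$ equals $\Lambda\phi$ for $\phi(a)=\log\sum_je^{a^\top x_j}$, where the sum runs over the attended tokens. Lemma 2 gives $\|f_\theta-f_{\theta'}\|_P\le C\epsilon$. Repeating Step 2 with the roles exchanged proves (b). ∎
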